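# Stationary Points Over Three Low-Rank Spectral Sets: A Short Unified Proof

Claude

*Autonomous unpublished manuscript*

**Abstract** Li, Xiu and Zhou characterized the $F$-stationary and $\alpha$-stationary points of a continuously differentiable function over the symmetric matrices of bounded rank in the Frobenius ball, the symmetric box or the spectrahedron. We give one short, self-contained proof for all three sets. It finds two necessary conditions for a nearest feasible point and observes that they determine the distance, so they are also sufficient. The first condition describes the Fréchet normal cone, and the second gives the restriction on $\alpha$. No trace inequality, spectral transfer theorem or tangent cone formula is needed. The projection formulas, the normal cone sum rule and the relations with minimizers follow as well. The $\alpha$-stationarity criterion for the box needs an additional term in one boundary case, and the projection formula for the spectrahedron needs a small correction. We supply both.

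**Keywords** Low-rank spectral set · Stationary point · Metric projection · Fréchet normal cone · Commutation principle

**Mathematics Subject Classification** 90C26 · 90C46 · 15A18

## 1 Introduction

A rank constraint generally makes a matrix optimization problem nonconvex, and first-order conditions that agree on convex sets then differ. One may ask that the negative gradient be a Fréchet normal to the feasible set, or that the point be fixed by a projected gradient step of length $\alpha$. In [1], Li, Xiu and Zhou made both conditions explicit for symmetric matrices of bounded rank in three convex spectral sets. The work related to their result falls into three groups.

The first group computes cones to sets of low-rank matrices. In [2], Cason, Absil and Van Dooren treated a rank bound together with a norm constraint. In [3], Schneider and Uschmajew used the cones of the low-rank set to analyze line-search methods. In [4], Yang, Gao and Yuan proved an intersection rule for smooth orthogonally invariant equality constraints. In [5, Proposition 7.1], Olikier and Waldspurger showed that Fréchet normals are proximal normals for four basic sets of sparse vectors and low-rank matrices.

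The second group concerns the vector version of the problem. In [6], Beck and Eldar introduced $L$-stationarity under a sparsity constraint. In [7], Beck and Hallak studied projections and optimality conditions for sparse symmetric sets by exchanging coordinates, and Lu continued this study in [8].

The third group passes between vectors and matrices. In [9], Lewis expressed the subdifferentials of a spectral function through those of its diagonal restriction. In [10], Drusvyatskiy and Kempton gave a shorter derivation, based on Moreau envelopes and on the von Neumann–Theobald inequality with its equality case. The much easier fact that a normal to a spectral set commutes with its base point appears in [9] and, as the commutation principle, in [11,12].

This paper reproves the main result of [1], the characterization of stationary points in Theorems 5.1–5.3 there. The proof in [1] uses transfer theorems for projections and Fréchet normals, results on sparse projections, the normal cone to the low-rank set, and an intersection rule for sparse vectors. It then treats each of the three sets separately. The shortest alternative that we can assemble from the literature combines [7] with [10], and so still depends on the transfer theorems.

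Our proof needs none of these results. Beyond calculus and elementary convexity, it uses only the simultaneous diagonalization of commuting symmetric matrices. Three observations shorten it.

1. All feasible points satisfying two easy necessary conditions, (a) and (b) below, are at the same distance from the point being projected. A projection exists, so all of them are projections. This replaces the trace inequality.
2. A Fréchet normal satisfies (a), and (b) is automatic for short steps. This replaces the separate calculation of Fréchet normal cones.
3. The low-rank set and the spectral set are themselves special cases of the feasible set. The sum rule therefore follows by specializing one formula twice.

Several ingredients are borrowed. Lemma 2.1 is the commutation principle. The function $p$, the coordinate exchange and the vector forms of (a) and (b) come from [7]. Identifying an optimizer through existence and commutation is familiar from variational proofs of the trace inequality, as in [9]. Our contribution is to arrange these ideas into a direct proof, with every step included. We also correct two statements of [1]; see Remarks 3.1 and 5.1.

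Section 2 fixes notation and proves the commutation lemma. Sections 3 and 4 treat projections and normal cones. The main theorem is proved in Section 5 and applied to minimizers in Section 6. Section 7 concludes.

## 2 Preliminaries

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\operatorname{Tr}(XY)$. For $1\le r\le n$, let $\mathbb S^n(r)$ consist of those of rank at most $r$. Given a continuously differentiable $f:\mathbb S^n\to\mathbb R$, consider

$$\min f(X)\quad\text{s.t.}\quad X\in\Omega:=\mathbb S^n(r)\cap\mathcal C. \tag{1}$$

Throughout, $\mathcal C$ is one of the four sets below, with $t>0$ fixed. Each comes with convex sets $\mathcal K^m\subseteq\mathbb R^m$ and a function $p:\mathbb R\to\mathbb R$.

| $\mathcal C$ | $\mathcal K^m$ | $p(u)$ |
|---|---|---|
| $\mathcal C_0=\mathbb S^n$ | $\mathbb R^m$ | $\lvert u\rvert$ |
| $\mathcal C_1=\{X:\lVert X\rVert_F\le1\}$ | Euclidean unit ball | $\lvert u\rvert$ |
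| $\mathcal C_2=\{X:-tI\preceq X\preceq tI\}$ | $[-t,t]^m$ | $\lvert u\rvert$ |
| $\mathcal C_3=\{X:X\succeq0,\ \operatorname{Tr}X=1\}$ | $\{x\ge0:\sum_i x_i=1\}$ | $u$ |

The last three are the sets of [1]. The set $\Omega$ is nonempty, closed and invariant under orthogonal conjugation. For $v\in\mathbb R^r$, we have $\operatorname{Diag}(v,0)\in\Omega$ exactly when $v\in\mathcal K^r$. Each $\mathcal K^m$ is invariant under permutations of coordinates and, except for the simplex, under sign changes. For $v\in\mathbb R^n$ we write $\bar v=(v_1,\dots,v_r)$.

For a closed set $S$, let $\Pi_S(W)$ be the set of points of $S$ nearest to $W$. The Fréchet normal cone $N^F_S(X)$ at $X\in S$ consists of all $Z$ with $\langle Z,Y-X\rangle\le o(\|Y-X\|_F)$ as $Y\to X$ in $S$. It is a convex cone, and it can only grow when $S$ shrinks. The definition gives two further facts.

**(N1)** If $Z\in N^F_S(X)$, then $\langle Z,\gamma'(0)\rangle\le0$ for every smooth curve $\gamma:[0,1]\to S$ starting at $X$. In particular, $\langle Z,Y-X\rangle\le0$ whenever the segment $[X,Y]$ lies in $S$.

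**(N2)** If $X$ is a local minimizer on $S$ of a differentiable function $h$, then $-\nabla h(X)\in N^F_S(X)$. In particular, $X\in\Pi_S(W)$ implies $W-X\in N^F_S(X)$.

A point $x\in\mathcal K^m$ minimizes a linear function $\langle g,\cdot\rangle$ over $\mathcal K^m$ if and only if

$$
\begin{array}{ll}
\mathcal C_0: & g=0;\\
\mathcal C_1: & g=\rho x\text{ for some }\rho\le0,\text{ with }\rho=0\text{ if }\|x\|_2<1;\\
\mathcal C_2: & g_i\le0\text{ if }x_i=t,\quad g_i=0\text{ if }|x_i|<t,\quad g_i\ge0\text{ if }x_i=-t;\\
\mathcal C_3: & \text{for some }\rho\in\mathbb R,\quad g_i=\rho\text{ if }x_i>0,\quad g_i\ge\rho\text{ if }x_i=0.
\end{array}\tag{2}
$$

For the ball this is the Cauchy–Schwarz inequality, and for the cube one minimizes each coordinate separately. On the simplex, $x$ must be supported where $g$ is smallest.

**Lemma 2.1** *If $X\in\Omega$ and $Z\in N^F_\Omega(X)$, then $XZ=ZX$.*

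*Proof.* The matrix $T=ZX-XZ$ is skew-symmetric, so the curve $\tau\mapsto e^{\tau T}Xe^{-\tau T}$ stays in $\Omega$. By (N1),
$$0\ge\langle Z,TX-XT\rangle=-\operatorname{Tr}(T^2)=\|T\|_F^2. \qquad\square$$

For $X\in\Omega$ we always put $s=\operatorname{rank}X$. An *eigenbasis* of $X$ is an orthogonal matrix $U$ with $U^\top XU=\operatorname{Diag}(x)$, where $x_1\ge\dots\ge x_s$ are the nonzero eigenvalues. If $G\in\mathbb S^n$ commutes with $X$, we can choose it so that

$$U^\top GU=\operatorname{Diag}(g),\qquad p(-g_{s+1})\ge\dots\ge p(-g_n). \tag{3}$$

We call such an eigenbasis *adapted* to $G$.

## 3 Projections

The following criterion is the core of the proof.

**Theorem 3.1** *Let $X\in\Omega$ commute with $G\in\mathbb S^n$, and fix an adapted eigenbasis. For $\alpha>0$, put $W=X-\alpha G$ and $w=x-\alpha g$. Then $X\in\Pi_\Omega(W)$ if and only if*

- **(a)** *$\bar x$ minimizes $\langle\bar g,\cdot\rangle$ over $\mathcal K^r$, and*
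- **(b)** *$p(w_i)\ge p(w_j)$ whenever $i\le s<j$.*

*Proof.* We work in the adapted eigenbasis. Since $\mathcal K^r$ is convex, (a) says that $\bar x$ is the projection of $\bar w$ onto $\mathcal K^r$.

**'Only if' part.** Comparing $X$ with the feasible matrices $\operatorname{Diag}(v,0)$, $v\in\mathcal K^r$, gives (a). For $i\le s<j$, obtain $y$ from $x$ by exchanging entries $i$ and $j$. If $\mathcal C\ne\mathcal C_3$, also choose the sign of $y_j$ so that $y_jw_j\ge0$. Then $\operatorname{Diag}(y)\in\Omega$, $\|y\|_2=\|x\|_2$ and $y_jw_j=|x_i|p(w_j)$. Hence
$$0\le\|w-y\|_2^2-\|w-x\|_2^2=2(x_iw_i-y_jw_j)\le2|x_i|\big(p(w_i)-p(w_j)\big),$$
which gives (b).

**'If' part.** Let $\pi_1\ge\dots\ge\pi_n$ be the values of $p$ at the eigenvalues of $W$. By (b) and (3), the numbers $p(w_1),\dots,p(w_r)$ are $\pi_1,\dots,\pi_r$ in some order. By (a) and the symmetries of $\mathcal K^r$,

$$\|W-X\|_F^2=\operatorname{dist}(\bar w,\mathcal K^r)^2+\sum_{j>r}w_j^2=\operatorname{dist}(\bar\pi,\mathcal K^r)^2+\sum_{j>r}\pi_j^2. \tag{4}$$

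The last expression depends only on $W$.

Since $\Omega$ is nonempty and closed, there is some $X^*\in\Pi_\Omega(W)$. By (N2) and Lemma 2.1, it commutes with $G^*=(X^*-W)/\alpha$. By the first part, it satisfies (a) and (b) in an eigenbasis adapted to $G^*$. So $\|W-X^*\|_F^2$ also equals the last expression in (4), and therefore $X\in\Pi_\Omega(W)$. $\square$

**Corollary 3.1** *For $W\in\mathbb S^n$, the set $\Pi_\Omega(W)$ consists of the matrices*
$$U\operatorname{Diag}\big(\Pi_{\mathcal K^r}(\bar w),0\big)U^\top,$$
*where $U$ is orthogonal, $W=U\operatorname{Diag}(w)U^\top$ and $p(w_1)\ge\dots\ge p(w_n)$.*

*Proof.* A projection satisfies (a) and (b), so it takes this form after the first $s$ basis vectors are reordered. Conversely, each listed matrix is feasible, and its squared distance from $W$ is the last expression in (4). $\square$

**Remark 3.1** For $\mathcal C_0$, this is the usual truncation of the spectrum. For $\mathcal C_1$ and $\mathcal C_2$, one truncates and then rescales or clips the eigenvalues, which gives [1, Theorems 3.1 and 3.2]. For $\mathcal C_3$, it gives [1, Theorem 3.3] with the simplex projection taken in $\mathbb R^r$. One cannot project the truncated matrix onto all of $\mathcal C_3$, as is written there: for $W=0$, $n=2$ and $r=1$, this would give the infeasible matrix $I/2$.

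## 4 Normal Cones

We now put condition (a) in matrix form. Fix $X\in\Omega$ and an eigenbasis $U$. Let $\Lambda=\operatorname{Diag}(x_1,\dots,x_s)$ and, as in [1], write
$$\mathcal M_X(H,D)=U\begin{bmatrix}H&0\\0&D\end{bmatrix}U^\top,\qquad H\in\mathbb S^s,\ D\in\mathbb S^{n-s}.$$

**Definition 4.1** A matrix $G$ is *admissible* at $X$, with *residual* $D\in\mathbb S^{n-s}$, if it has the form

$$
\begin{array}{lll}
\mathcal C_0: & G=\mathcal M_X(H,D), & H=0;\\
\mathcal C_1: & G=\mathcal M_X(H,D), & H=\rho\Lambda,\ \ \rho\le0,\ \text{ with }\rho=0\text{ if }\|X\|_F<1;\\
\mathcal C_2: & G=\mathcal M_X(H,D), & H=\operatorname{Diag}(A,0,B),\ \ A\preceq0,\ \ B\succeq0;\\
\mathcal C_3: & G=\mathcal M_X(\rho I,\rho I+D), & \rho\in\mathbb R.
\end{array}\tag{5}
$$

For $\mathcal C_2$, the three blocks of $H$ correspond to the diagonal entries of $\Lambda$ equal to $t$, lying in $(-t,t)$, and equal to $-t$. Any block may be empty.

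Let $\nu(D)$ be the largest of $0$ and the numbers $p(-d)$, where $d$ runs over the eigenvalues of $D$. Thus $\nu(D)$ is the spectral norm $\|D\|_2$ for $\mathcal C_0,\mathcal C_1,\mathcal C_2$, and it is $\max\{0,-\lambda_{\min}(D)\}$ for $\mathcal C_3$.

An admissible matrix commutes with $X$. A change of eigenbasis only conjugates $A$, $B$ and $D$ by orthogonal matrices. So admissibility, $\nu(D)$ and the spectrum of $H$ do not depend on $U$. They do not depend on $r$ either.

**Theorem 4.1** *For $X\in\Omega$ and $G\in\mathbb S^n$, the following are equivalent.*

- (i) *$-G\in N^F_\Omega(X)$.*
- (ii) *$G$ commutes with $X$, and* (a) *holds in an adapted eigenbasis.*
- (iii) *$X\in\Pi_\Omega(X-\alpha G)$ for some $\alpha>0$.*
- (iv) *$G$ is admissible at $X$, and $\nu(D)=0$ if $s<r$.*

*Proof.* (i)⇒(ii). Apply Lemma 2.1, and then apply (N1) to the segments from $X$ to $U\operatorname{Diag}(v,0)U^\top$, $v\in\mathcal K^r$.

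(ii)⇒(iii). As $\alpha\to0$, the number $p(x_i-\alpha g_i)$ tends to $|x_i|$, which is positive for $i\le s$ and zero for $i>s$. So (b) holds for all small $\alpha$, and Theorem 3.1 applies.

(iii)⇒(i). This is (N2).

(ii)⇔(iv). Under either condition $G$ commutes with $X$, so take an adapted eigenbasis. Condition (a) is (2) for $\bar x$ and $\bar g$. Its requirements at the indices $i\le s$ say exactly that $G$ is admissible. The eigenvalues of the residual are then $d_j=g_j$, or $d_j=g_j-\rho$ for $\mathcal C_3$, where $j>s$. The remaining requirements are $p(-d_j)\le0$ for $s<j\le r$. If $s=r$, there are none. If $s<r$, they amount to $\nu(D)=0$, because by (3) the index $s+1$ maximizes $p(-d_j)$ over all $j>s$. $\square$

Taking $\mathcal C=\mathcal C_0$ gives the normal cone to $\mathbb S^n(r)$, and taking $r=n$ gives the normal cone to $\mathcal C$. The sum rule [1, Theorem 4.1] follows.

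**Corollary 4.1** *For every $X\in\Omega$,*
$$N^F_\Omega(X)=N^F_{\mathbb S^n(r)}(X)+N^F_{\mathcal C}(X).$$
*If $s<r$, then $N^F_\Omega(X)=N^F_{\mathcal C}(X)$.*

*Proof.* Both summands lie in the convex cone $N^F_\Omega(X)$, so their sum does too. Conversely, let $-G\in N^F_\Omega(X)$, and let $D$ be the residual of $G$. If $s<r$, then $\nu(D)=0$, and Theorem 4.1 with $n$ in place of $r$ gives $-G\in N^F_{\mathcal C}(X)$. If $s=r$, put $G_0=\mathcal M_X(0,D)$. The theorem for $\mathcal C_0$ gives $-G_0\in N^F_{\mathbb S^n(r)}(X)$. The matrix $G-G_0$ is admissible with residual zero, so $-(G-G_0)\in N^F_{\mathcal C}(X)$ as before. $\square$

## 5 Stationary Points

We use the two notions of [1, Definition 5.1].

**Definition 5.1** A point $X\in\Omega$ is *$F$-stationary* for (1) if
$$-\nabla f(X)\in N^F_{\mathbb S^n(r)}(X)+N^F_{\mathcal C}(X).$$
Given $\alpha>0$, it is *$\alpha$-stationary* if $X\in\Pi_\Omega(X-\alpha\nabla f(X))$.

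Let $\sigma_r(M)$ be the $r$th largest singular value of $M$, taken to be zero if the order of $M$ is less than $r$.

**Theorem 5.1 (Main theorem)** *Let $\mathcal C$ be one of $\mathcal C_0,\dots,\mathcal C_3$, let $X\in\Omega$ have rank $s$, and put $G=\nabla f(X)$.*

(i) *$X$ is $F$-stationary if and only if $G$ has the form (5), with $\nu(D)=0$ if $s<r$.*

(ii) *For $\alpha>0$, $X$ is $\alpha$-stationary if and only if $G$ has the form (5) and*

$$\nu(D)\le\frac{\sigma_r(X)}{\alpha}+\kappa,\qquad \kappa=\begin{cases}\sigma_r(H),&\mathcal C\ne\mathcal C_3,\\0,&\mathcal C=\mathcal C_3.\end{cases} \tag{6}$$

*Proof.* (i) Combine Corollary 4.1 with Theorem 4.1.

(ii) Each side implies the equivalent conditions of Theorem 4.1. Indeed, $\alpha$-stationarity gives (iii) there, while (5) and (6) give (iv), since the bound in (6) is zero when $s<r$. So we may fix an adapted eigenbasis in which (a) holds. By Theorem 3.1, it remains to show that (b) is equivalent to (6).

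Let $i\le s<j$. For $\mathcal C_3$, we have $w_i=x_i-\alpha\rho$ and $w_j=-\alpha d_j-\alpha\rho$. For the other sets, (2) gives $x_ig_i\le0$, so $|w_i|=|x_i|+\alpha|g_i|$, while $|w_j|=\alpha|d_j|$. Thus (b) says that, for every $i\le s$,

$$\alpha\,\nu(D)\le\begin{cases}|x_i|+\alpha|g_i|,&\mathcal C\ne\mathcal C_3,\\x_i,&\mathcal C=\mathcal C_3.\end{cases} \tag{7}$$

If $s<r$, then $\nu(D)=0$, and both (6) and (7) hold.

If $s=r$, we claim that the smallest right-hand side in (7) is $\sigma_r(X)+\alpha\kappa$. This is clear for $\mathcal C_3$. For the other sets, it suffices to find one index $i\le r$ that minimizes both $|x_i|$ and $|g_i|$. For $\mathcal C_0$ and $\mathcal C_1$, it exists because $\bar g$ is a multiple of $\bar x$. For $\mathcal C_2$, either the smallest $|x_i|$ is below $t$ and $g_i=0$ at that index, or all the $|x_i|$ equal $t$. $\square$

**Remark 5.1** Part (i) is part (i) of [1, Theorems 5.1–5.3]. (We read the first line of [1, (57)] with $A\preceq0$, as in its second line.) Written out, condition (6) is

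$$
\begin{array}{ll}
\mathcal C_1: & \|D\|_2\le(1/\alpha-\rho)\,\sigma_r(X);\\
\mathcal C_2: & \|D\|_2\le\sigma_r(X)/\alpha+\sigma_r(H);\\
\mathcal C_3: & D\succeq-(\sigma_r(X)/\alpha)\,I.
\end{array}
$$

The first and third lines are exactly [1, (45) and (72)]. The second is [1, (58)] with the additional term $\sigma_r(H)$. This term vanishes unless $s=r$ and every nonzero eigenvalue of $X$ is $\pm t$. In that case the argument in [1] takes a minimum over an empty index set. The condition stated there is still sufficient, but the next example shows that it is not necessary.

**Example 5.1** Take $\mathcal C=\mathcal C_2$, $n=2$ and $r=t=\alpha=1$. Let $W=\operatorname{Diag}(3,2)$, $f(Y)=\frac12\|Y-W\|_F^2$ and $X=\operatorname{Diag}(1,0)$, so that $X-\nabla f(X)=W$. Every feasible $Y$ equals $y\,uu^\top$ with $|y|\le1$ and $\|u\|_2=1$, and
$$\|W-Y\|_F^2\ge13-6|y|+y^2\ge8=\|W-X\|_F^2.$$
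Hence $X$ is $1$-stationary. Here $H=D=-2$, so $\|D\|_2=2$ exceeds $\sigma_1(X)/\alpha=1$. Condition (6) reads $2\le1+2$.

**Remark 5.2** By Theorem 4.1 and Corollary 4.1, a feasible point is $F$-stationary exactly when it is $\alpha$-stationary for some $\alpha>0$. If its rank is less than $r$, Theorem 5.1 shows that it is then $\alpha$-stationary for every $\alpha>0$.

## 6 Local and Global Minimizers

The next statement contains [1, Theorems 6.1 and 6.2]. Part (B) is the standard descent argument; compare [6, Theorem 2.2]. The last assertion of (C) drops the assumption $X\in\operatorname{int}\mathcal C$ made in [1]. Write $\mathbb S^n_X=\{\mathcal M_X(H,0):H\in\mathbb S^s\}$.

**Theorem 6.1** *Let $\mathcal C$ be one of $\mathcal C_0,\dots,\mathcal C_3$, and let $X\in\Omega$.*

(A) *If $X$ is a local minimizer of (1), then it is $F$-stationary.*

(B) *If $X$ is a global minimizer of (1) and $\nabla f$ is Lipschitz on $\mathbb S^n$ with constant $L>0$, then $X$ is $\alpha$-stationary for $0<\alpha\le1/L$.*

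(C) *Let $f$ be convex, and let $X$ be $F$-stationary or $\alpha$-stationary. Then $X$ minimizes $f$ over $\mathbb S^n_X\cap\mathcal C$. If $\operatorname{rank}X<r$, then $X$ minimizes $f$ over all of $\mathcal C$, and hence solves (1).*

*Proof.* Put $G=\nabla f(X)$.

(A) Apply (N2) and Corollary 4.1.

(B) For $Y\in\Omega$, integrating $\nabla f$ along $[X,Y]$ and using $L\le1/\alpha$ gives
$$0\le f(Y)-f(X)\le\langle G,Y-X\rangle+\frac{\|Y-X\|_F^2}{2\alpha}=\frac{\|Y-(X-\alpha G)\|_F^2-\|\alpha G\|_F^2}{2\alpha}.$$
Thus no feasible point is closer to $X-\alpha G$ than $X$ is.

(C) In either case $-G\in N^F_\Omega(X)$. The set $\mathbb S^n_X\cap\mathcal C$ is a convex subset of $\Omega$ containing $X$. For $Y$ in this set, convexity of $f$ and (N1) give
$$f(Y)-f(X)\ge\langle G,Y-X\rangle\ge0.$$
If $s<r$, then $-G\in N^F_{\mathcal C}(X)$ by Corollary 4.1, and the same inequalities hold for all $Y\in\mathcal C$. $\square$

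## 7 Conclusions

For the rank-constrained ball, box and spectrahedron, the first-order theory of [1] follows from the single criterion of Theorem 3.1. Condition (a) is a convex optimality condition on $r$ eigenvalues and describes $F$-stationarity. Condition (b) compares the retained eigenvalues with the discarded ones and determines the step lengths for which the point is $\alpha$-stationary. Apart from their convexity and symmetry, the particular sets enter only through the elementary list (2).
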